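\documentclass[final,5p,times,twocolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{microtype}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Finite Termination for the Taylor-Bernstein Inner Approximation Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short, self-contained proof is given that the Taylor-Bernstein algorithm of Chang, Jiang, Li and Fu stops after finitely many iterations, at a control that satisfies the path constraints exactly and the KKT conditions to prescribed tolerances. At zero interval width, the upper bound function equals the path constraint plus a constant. By uniform continuity, every unsuccessful iteration must therefore divide an interval longer than a fixed threshold, and a direct count limits how often this can happen. The argument needs no approximation rate, gradient formula or convergent subsequence. Two examples show that neither of the conditions on the smoothing parameter used in the original proof can be dropped.
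\end{abstract}

\end{frontmatter}

\section{Introduction}
Safety limits in process control and motion planning apply at every instant, whereas a nonlinear programming (NLP) solver accepts only finitely many constraints. Inner approximation methods divide the time horizon into subintervals and constrain an upper bound of the path constraint on each one. All solutions obtained in this way are feasible. The main theoretical question is whether refinement of the subintervals reaches an approximate KKT point in finitely many steps.

For semi-infinite programs, Floudas and Stein \cite{FS} introduced a feasible method based on adaptive convexification. For dynamic optimization, Fu et al.\ \cite{FFCM} obtained finite termination by restricting the right-hand side of the constraints, and Fu and Jiang \cite{FJ} obtained it with upper bounds from interval analysis. Chang, Jiang, Li and Fu \cite{CJLF} tightened those bounds using Bernstein coefficients and Log-Sum-Exp (LSE) smoothing. Their main result, \cite[Theorem~2]{CJLF}, is the finite termination of the resulting algorithm.

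The proof in \cite{CJLF}, whose approach is credited there to \cite{FJ}, has several layers. An error estimate is first derived from the quadratic convergence of Bernstein enclosures. Infinite repetition of the feasible case is then excluded by extracting a convergent subsequence of controls, multipliers and midpoints, and by taking limits of the coefficient gradients and LSE weights in a gradient formula. This step also asserts, without proof, that the active widths tend to zero. A separate argument excludes infinite repetition of the infeasible case.

We use instead a standard principle from the analysis of subdivision algorithms: find a width below which every test succeeds, and count the divisions above that width. It appears, for example, in constraint verification for sampled linear systems \cite{SD} and in root isolation \cite{XY}. The upper bound function and the algorithm studied here are those of \cite{CJLF}. The contributions of this paper are the following.

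$\bullet$ The error and gradient analysis is replaced by one observation: the upper bound function is regular down to zero width, where it differs from the path constraint by a constant.

$\bullet$ Both cases of the algorithm are handled by one count, which also bounds the number of iterations in terms of the threshold width.

$\bullet$ A condition on the smoothing parameter, which \cite{CJLF} imposes inside the proof but does not display in the theorem, is shown to be indispensable.

Section 2 fixes the setting, and Section 3 treats the upper bound function. Section 4 states the algorithm and proves termination. Section 5 contains the examples, and Section 6 concludes.

\section{Problem Statement and Preliminaries}
\subsection{Problem Statement}
Let $U\subset\mathbb{R}^{n_u}$ be a nonempty compact set of control parameters. The problem is
\begin{equation}\label{P}
\begin{split}
\min_{u\in U}\quad & \Phi(x(t_f))\\
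\mathrm{s.t.}\quad & \dot x(t)=f(x(t),u),\quad x(t_0)=x_0,\\
& h(x(t),u)\leqslant0,\quad t\in I=[t_0,t_f].
\end{split}
\end{equation}
\begin{assumption}[\cite{CJLF}]
For some $K>0$, the bound $\|f(x,u)\|\leqslant K(1+\|x\|)$ holds for all $x$ and all $u\in U$.
\end{assumption}
The trajectory $x(t,u)$ thus exists on all of $I$. We abbreviate $J(u)=\Phi(x(t_f,u))$ and $h(u,t)=h(x(t,u),u)$, and write $\nabla$ for the gradient in $u$.

Fix a Taylor order $q\geqslant1$. As in \cite{CJLF}, the data are taken to be sufficiently smooth. We need only that $\nabla J$, the derivatives $\partial_t^ih$ for $i\leqslant q$, and the gradients $\nabla\partial_t^ih$ for $i<q$ exist and are continuous for $u$ near $U$ and $t\in I$. This holds when $f$, $h$ and $\Phi$ are of class $C^q$. Following \cite{CJLF}, we write the argument for scalar $h$. Remark~\ref{rem:ext} covers several constraints.

\subsection{Preliminaries}
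A closed interval $T$ has midpoint $c(T)$ and width $\Delta(T)$. We write $s_+=\max\{s,0\}$.

Fix an integer $r\geqslant\max\{1,q-1\}$. The Bernstein polynomials
\[
B_j^r(\tau)=\binom rj\tau^j(1-\tau)^{r-j},\qquad j=0,\dots,r,
\]
vanish to different orders at $0$, so they form a basis of the polynomials of degree at most $r$. They are nonnegative on $[0,1]$ and sum to $1$. This gives the classical bound \cite{CS}
\begin{equation}\label{hull}
\sum_{j=0}^r b_jB_j^r(\tau)\leqslant\max_j b_j,\qquad\tau\in[0,1].
\end{equation}
Let $\mu_{ji}$ be the coefficient of $B_j^r$ in $(\tau-\frac12)^i$. Since the basis sums to $1$, we have $\mu_{j0}=1$. The values of the other $\mu_{ji}$ play no role in the termination proof.

\section{The Path Constraint Upper Bound Function}
\subsection{Upper Bound Function Construction}
We recall the construction of \cite{CJLF}. Let $T\subseteq I$ have midpoint $c$ and width $d$, and put $a_i(u,c)=\partial_t^ih(u,c)/i!$. Parameterize $T$ by $t=c+d(\tau-\frac12)$ with $\tau\in[0,1]$. The Taylor polynomial $\sum_{i<q}a_i(u,c)(t-c)^i$ then has the Bernstein coefficients
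\begin{equation}\label{b}
b_j(u,c,d)=h(u,c)+\sum_{i=1}^{q-1}\mu_{ji}\,a_i(u,c)\,d^i.
\end{equation}
Let $[\Lambda_L,\Lambda_U]$ contain the values of $\partial_t^qh$ on $U\times I$. Put $B_U=\max\{|\Lambda_L|,|\Lambda_U|\}$ for odd $q$, and $B_U=\max\{0,\Lambda_U\}$ for even $q$. For either parity, the Lagrange remainder on $T$ satisfies
\begin{equation}\label{R}
\frac{\partial_t^qh(u,\xi)}{q!}(t-c)^q\leqslant R(d)\triangleq\frac{B_U}{q!}\Big(\frac d2\Big)^q.
\end{equation}
Given a smoothing parameter $\rho>0$, define
\begin{equation}\label{G}
G(u,c,d)=\frac1\rho\ln\sum_{j=0}^r e^{\rho\, b_j(u,c,d)}+R(d).
\end{equation}
The upper bound function and its smoothing bias are
\[
H_{TB}(u,T)=G(u,c(T),\Delta(T)),\qquad\delta=\frac{\ln(r+1)}{\rho}.
\]

\subsection{Analysis at Zero Width}
\begin{theorem}\label{thm:bound}
\textup{(i)} For all $u\in U$ and $t\in T\subseteq I$, we have $h(u,t)<H_{TB}(u,T)$.

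\textup{(ii)} For every $\epsilon>0$ there is an $\eta>0$ such that, for all $u\in U$ and all $T\subseteq I$ with $\Delta(T)\leqslant2\eta$,
\begin{align}
|H_{TB}(u,T)-h(u,c(T))-\delta|&\leqslant\epsilon,\label{val}\\
\|\nabla H_{TB}(u,T)-\nabla h(u,c(T))\|&\leqslant\epsilon.\label{grad}
\end{align}
\end{theorem}
\begin{proof}
(i) Taylor's theorem, \eqref{hull} and \eqref{R} give $h(u,t)\leqslant\max_jb_j+R(d)$. The sum in \eqref{G} exceeds its largest term, so $\max_jb_j+R(d)<G(u,c,d)$.

(ii) By \eqref{b}--\eqref{G}, both $G$ and $\nabla G$ are defined and continuous on the compact set $U\times I\times[0,\Delta(I)]$, hence uniformly continuous there. At $d=0$ every $b_j$ equals $h(u,c)$. Thus, identically for $u$ near $U$,
\[
G(u,c,0)=h(u,c)+\delta,
\]
and consequently $\nabla G(u,c,0)=\nabla h(u,c)$. Uniform continuity, applied to the points $(u,c,d)$ and $(u,c,0)$, gives \eqref{val} and \eqref{grad}.
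\end{proof}

\begin{remark}
The error order in \cite[Theorem~1]{CJLF} is not used below, but it also follows from \eqref{b}. Let $q\geqslant2$. Since $\sum_j(j/r)B_j^r(\tau)=\tau$, we have $\mu_{j1}=j/r-\frac12$. Hence $t_j=c+\mu_{j1}d$ lies in $T$, and $b_j=h(u,t_j)+O(d^2)$ by Taylor's theorem. For $q=1$ we have $b_j=h(u,c)$. In both cases, part (i) and the inequality $G\leqslant\max_jb_j+\delta+R(d)$ yield
\[
0<H_{TB}(u,T)-\max_{t\in T}h(u,t)\leqslant\delta+O(d^2)+O(d^q).
\]
\end{remark}

\section{Algorithm and Convergence Analysis}
A finite partition $\Pi$ of $I$ into closed subintervals defines the approximation problem
\begin{equation}\label{AP}
\min_{u\in U}\ J(u)\quad\mathrm{s.t.}\quad H_{TB}(u,T)\leqslant0,\quad T\in\Pi.
\end{equation}

\subsection{Algorithm Description}
Algorithm~\ref{alg} restates \cite[Algorithm~1]{CJLF}. Whenever \eqref{AP} is feasible for the current partition $\Pi^k$, the NLP step supplies a local solution $u^k$, subintervals $T_m^k\in\Pi^k$ and KKT multipliers $\lambda_m^k$, for $m=1,\dots,n_u$. That is, $u^k$ is feasible for \eqref{AP} and
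\begin{gather}
\nabla J(u^k)+\sum_m\lambda_m^k\nabla H_{TB}(u^k,T_m^k)=0,\label{K1}\\
\lambda_m^kH_{TB}(u^k,T_m^k)=0\quad\text{for all }m.\label{K2}
\end{gather}
The subinterval $T_m^k$ is called \emph{active} if $H_{TB}(u^k,T_m^k)=0$. With $c_m^k=c(T_m^k)$, the stopping test consists of the approximate KKT conditions of \eqref{P}:
\begin{gather}
\Big\|\nabla J(u^k)+\sum_m\lambda_m^k\nabla h(u^k,c_m^k)\Big\|\leqslant\epsilon_{stat},\label{T1}\\
\lambda_m^kh(u^k,c_m^k)\in[-\lambda_m^k\epsilon_{act},0]\quad\text{for all }m,\label{T2}\\
h(u^k,t)\leqslant0\quad\text{for all }t\in I.\label{T3}
\end{gather}

\begin{algorithm}[htb]
\caption{Inner approximation algorithm of \cite{CJLF}}\label{alg}
\begin{algorithmic}[1]
\Require partition $\Pi^0$ of $I$; tolerances $\epsilon_{stat},\epsilon_{act}>0$.
\For{$k=0,1,2,\dots$}
\If{\eqref{AP} is feasible for $\Pi^k$}
\State Compute $u^k$, $T_m^k$ and $\lambda_m^k$.
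\State If \eqref{T1}--\eqref{T3} hold, \textbf{return} $u^k$.
\State (Case 1) Cut each active $T_m^k$ into $N_m^k$ equal parts.
\Else
\State (Case 2) Bisect every $T\in\Pi^k$.
\EndIf
\State Call the resulting partition $\Pi^{k+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The number of parts chosen in \cite{CJLF} is
\[
N_m^k=\max\left\{2,\left\lceil\frac{\Delta(T_m^k)}{2}\Big(\frac{B_U}{q!\,(\epsilon_{act}-\delta)}\Big)^{1/q}\right\rceil\right\}.
\]
Our proof applies to any integers $N_m^k\geqslant2$.

\subsection{Convergence Analysis}
The remaining assumptions are also those of \cite{CJLF}.
\begin{assumption}\label{slater}
Some $u_s\in U$ and $\gamma>0$ satisfy $h(u_s,t)\leqslant-\gamma$ for all $t\in I$.
\end{assumption}
\begin{assumption}\label{mult}
All $\lambda_m^k\geqslant0$, and $\sum_m\lambda_m^k\leqslant L$ for a constant $L>0$ independent of $k$.
\end{assumption}

\begin{theorem}\label{thm:main}
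Let Assumptions 1--3 hold, let $\epsilon_{stat},\epsilon_{act}>0$, and let $\rho$ be large enough that $\delta<\min\{\epsilon_{act},\gamma\}$. Then Algorithm~\ref{alg} stops after finitely many iterations and returns a control satisfying \eqref{T1}--\eqref{T3}. More precisely, Cases 1 and 2 together occur at most $\Delta(I)/\eta$ times, where $\eta$ is given by Theorem~\ref{thm:bound}\textup{(ii)} for
\[
\epsilon=\min\{\epsilon_{stat}/L,\ \epsilon_{act}-\delta,\ \gamma-\delta\}.
\]
\end{theorem}
\begin{proof}
Call $T$ \emph{short} if $\Delta(T)\leqslant2\eta$, and \emph{long} otherwise.

\textit{Each occurrence of Case 1 or Case 2 divides a long interval.} Suppose that \eqref{AP} is feasible and all active intervals are short. Theorem~\ref{thm:bound}(i) gives \eqref{T3}. If $\lambda_m^k>0$, then $T_m^k$ is active by \eqref{K2}, so \eqref{T3} and \eqref{val} give
\[
0\geqslant h(u^k,c_m^k)\geqslant-\delta-\epsilon\geqslant-\epsilon_{act}.
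\]
This proves \eqref{T2}. By \eqref{K1} and \eqref{grad}, the left side of \eqref{T1} equals
\[
\Big\|\sum_{m:\,\lambda_m^k>0}\lambda_m^k\big(\nabla h(u^k,c_m^k)-\nabla H_{TB}(u^k,T_m^k)\big)\Big\|\leqslant L\epsilon\leqslant\epsilon_{stat}.
\]
The algorithm therefore stops. Hence Case 1 requires a long active interval, and it divides that interval.

If all $T\in\Pi^k$ are short, then \eqref{val} gives $H_{TB}(u_s,T)\leqslant-\gamma+\delta+\epsilon\leqslant0$ for each of them, so \eqref{AP} is feasible. Hence Case 2 also requires a long interval, and it divides that interval.

\textit{Counting the divisions.} Define
\[
V(\Pi)=\sum_{T\in\Pi}(\Delta(T)-\eta)_+\in[0,\Delta(I)].
\]
Cutting an interval of width $d$ into $N\geqslant2$ equal parts replaces the term $(d-\eta)_+$ by
\[
N(d/N-\eta)_+=(d-N\eta)_+\leqslant(d-2\eta)_+.
\]
Thus no division increases $V$, and the division of a long interval lowers $V$ by at least $\eta$. It follows that Cases 1 and 2 together occur at most $\Delta(I)/\eta$ times. An iteration in which neither occurs returns a control satisfying \eqref{T1}--\eqref{T3}.
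\end{proof}

\begin{remark}
The statement of \cite[Theorem~2]{CJLF} takes $\rho$ sufficiently large and displays only $\delta<\epsilon_{act}$. Its proof explicitly assumes $\delta<\gamma$ as well, when treating Case 2. Theorem~\ref{thm:main} therefore has the same hypotheses, and Example 1 shows that the conclusion is false without the second inequality. If only $\delta<\epsilon_{act}$ is known, omit $\gamma-\delta$ from the definition of $\epsilon$. The same count still bounds the occurrences of Case 1. So either the algorithm stops, or \eqref{AP} is infeasible from some iteration on.
\end{remark}

\begin{remark}\label{rem:ext}
For $n_h$ path constraints, apply Theorem~\ref{thm:bound} to each, take the smallest $\eta$, and sum $V$ over their partitions. The proof is unchanged, and the bound becomes $n_h\Delta(I)/\eta$. Piecewise constant controls whose switching times are nodes of $\Pi^0$ are handled in the same way, by applying Theorem~\ref{thm:bound} on each closed control stage. Finally, \eqref{K1} and \eqref{T1} follow \cite{CJLF} in having no term for the constraints that describe $U$. When such constraints are active, their multiplier term belongs in both formulas, and it cancels in the estimate of \eqref{T1}.
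\end{remark}

\section{Examples}
The following examples show that neither strict inequality on $\delta$ can be removed or made non-strict. In both, $I=[0,1]$, $U=[-1,1]$, $\dot x=u$, $x(0)=0$ and $\Phi(x)=x$. Then Assumption 1 holds and $J(u)=u$. The constraint has the form $h(u,t)=g(u)$, so $[\Lambda_L,\Lambda_U]=[-1,1]$ is a valid enclosure. With this choice,
\[
H_{TB}(u,T)=g(u)+\delta+R(\Delta(T)),\qquad0<R(\Delta(T))\leqslant\tfrac12.
\]

\textit{Example 1.} Let $g(u)=u^2-\gamma$ with $0<\gamma\leqslant\delta<\epsilon_{act}$. Assumption~\ref{slater} holds with $u_s=0$, but $H_{TB}(u,T)>0$ for all $u$ and $T$. Case 2 repeats forever, and Assumption~\ref{mult} holds vacuously. For instance, the settings $r=2$, $\rho=1500$ and $\epsilon_{act}=10^{-3}$ of \cite{CJLF} give $\delta\approx7.3\times10^{-4}$, and one may take $\gamma=5\times10^{-4}$.

\textit{Example 2.} Let $g(u)=-u$ with $\epsilon_{act}\leqslant\delta<\frac12$, and use any $N_m^k\geqslant2$. Assumption~\ref{slater} holds with $u_s=1$ and $\gamma=1$. Every approximation problem has the unique local solution
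\[
u^k=\delta+\max_{T\in\Pi^k}R(\Delta(T))\in(\delta,1)
\]
with multiplier $1$, so Assumption~\ref{mult} holds. Since $h(u^k,t)=-u^k<-\epsilon_{act}$, condition \eqref{T2} always fails and Case 1 repeats forever.

\section{Conclusion}
Finite termination of the Taylor-Bernstein algorithm follows from the identity $G(u,c,0)=h(u,c)+\delta$, uniform continuity, and a count of the divisions of long intervals. The proof of Theorem~\ref{thm:main} uses the upper bound function only through the two properties in Theorem~\ref{thm:bound}. It therefore applies to any other upper bound function with these properties, and to any rule that cuts the selected intervals into at least two equal parts.

\end{document}
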